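# When Does a Safety Filter Preserve String Stability? A Sharp Threshold for Predecessor Following with Response Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters based on control barrier functions (CBFs) make connected cruise control (CCC) safe by overriding it only when needed. However, string stability is usually verified for the nominal controller alone, which leaves out exactly those motions where the filter acts. We ask when the filter preserves string stability. We consider a vehicle with first-order lag $\xi$ that follows one predecessor, when speed and input limits are inactive and the range policy and the safety constraint share the time headway $1/\kappa$. We prove that a filter with linear CBF rates $\gamma$ and $\gamma_{\rm e}$ preserves $L_2$ string stability of accelerations, at all amplitudes and for all gains inside the stable region, if and only if $\gamma+\gamma_{\rm e}\ge(1-\xi\kappa)/(2\xi)$. Below this threshold, we construct stable gains and safe periodic motions for which the filter causes amplification, although both of its modes are string stable. For individual gains, we give a weaker sufficient condition in closed form, which also yields global plant stability.

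## I. Introduction

Longitudinal controllers of connected automated vehicles (CAVs) are expected to keep a safe distance and to attenuate the fluctuations that arrive from the traffic ahead. The second property, string stability, is typically achieved by selecting the gains of connected cruise control (CCC) from a stability chart [1]. The first can be enforced afterwards by a safety filter built from a control barrier function (CBF) [2], [3], as was done for CCC in [4].

Chen, Orosz and Molnar [5] extended this approach to CAVs with response lag. They showed that their filter guarantees safety for any lag, observed in simulations that the performance of the nominal CCC is retained, and left the nonlinear dynamics of the filtered system for future research. Their stability charts describe small motions, during which the filter is idle. This raises a question: *if the nominal CCC is string stable, is the filtered CCC string stable too?*

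Two lines of work come close to this question. Safety and nonlinear string stability have been proved together for purpose-built controllers [6], [7], [8]. In particular, [8] obtains $L_p$ estimates for a nonlinear law whose spacing error is decoupled from the preceding vehicle. These results do not cover a filter acting on a given nominal controller. The dynamics of filtered linear systems have also been analyzed [9], [10], [11]. Global stability follows from a common quadratic Lyapunov function in [9] and is characterized for planar systems in [10], which also reports a limit cycle in a three-dimensional system with two stable modes. These results concern convergence without disturbances. String stability requires a disturbance gain of at most one, and this leaves no slack because the gain equals one at zero frequency. To our knowledge, no such guarantee, and no sharp condition for one, is available for filtered cruise control.

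We answer the question for the filter of [5], for a CAV that follows one vehicle with matching time headways and inactive speed and input limits (Assumption 1). String stability is measured by the $L_2$ norm of accelerations. The contributions are the following.

- For any gains inside the stable region, we give a closed-form lower bound on $\gamma+\gamma_{\rm e}$ that guarantees string stability at all amplitudes and global plant stability (Theorem 1).
- We prove that the filter preserves string stability for all such gains if and only if $\gamma+\gamma_{\rm e}\ge(1-\xi\kappa)/(2\xi)$, and we bound the worst amplification from below when this fails (Theorem 2). Thus, for a fixed filter, it is a *small* lag that removes the guarantee.
- We show that a slow filter can amplify a sinusoidal speed fluctuation even with moderate gains, if these lie close to the string stability boundary (Theorem 3).

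The sufficiency proof uses dissipativity [12] with a multiplier of O'Shea–Zames–Falb type [13], [14]. These tools are classical. What is new is an explicit multiplier and storage function that work up to the threshold, together with the matching counterexample.

Section II describes the model, and Section III defines linear and nonlinear string stability. Section IV states the main results, Section V concludes, and the Appendix contains the proofs.

## II. Safety-Critical Connected Cruise Control

A CAV with speed $v_0$, acceleration $a_0$ and lag $\xi>0$ follows a vehicle with speed $v_1$ at distance $D_0$:

$$
\dot D_0=v_1-v_0,\qquad \dot v_0=a_0,\qquad \xi\dot a_0=u_0-a_0,\qquad \dot v_1=a_1. \tag{1}
$$

The state is $x=(D_0,v_0,a_0,v_1)$. The input $a_1$ is measurable and locally bounded, and differential relations are understood almost everywhere. The nominal CCC is

$$
k_{\rm d}=A\big(\kappa(D_0-D_{\rm st})-v_0\big)+B(v_1-v_0)+Ca_1, \tag{2}
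$$

with range policy gradient $\kappa>0$ and standstill distance $D_{\rm st}$. Acceleration feedback is optional, that is, $C=0$ is allowed.

Safety is described by $h=\kappa(D_0-D_{\rm sf})-v_0$ and the extended CBF $h_{\rm e}=\dot h+\gamma h$, where $\dot h=\kappa(v_1-v_0)-a_0$. The filter of [5] enforces $\dot h_{\rm e}\ge-\gamma_{\rm e}h_{\rm e}$, with $\gamma,\gamma_{\rm e}>0$, and thereby keeps the safe set $\{h\ge0,\ h_{\rm e}\ge0\}$ invariant. With

$$
b=\gamma+\gamma_{\rm e},\qquad c=\gamma\gamma_{\rm e},\qquad m=\kappa(D_{\rm st}-D_{\rm sf}),
$$

it reads

$$
u_0=\min\{k_{\rm d},k_{\rm s}\},\qquad k_{\rm s}=(1-\xi\kappa)a_0+\xi\kappa a_1+\xi(b\dot h+ch). \tag{3}
$$

We call (1)–(3) the *filtered CCC*. It is the system of [5] under the following standing assumption.

**Assumption 1.** The CAV responds only to the preceding vehicle. The safe time headway equals that of the range policy ($\kappa_{\rm sf}=\kappa$ in the notation of [5]), and $D_{\rm st}>D_{\rm sf}$, so that $m>0$. Speed and input limits are inactive.

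The headway and distance conditions hold for the parameters used in [5]. For the controller with speed limit $v_{\max}$, our integral estimates apply for as long as $v_1\le v_{\max}$ and $\kappa(D_0-D_{\rm st})\le v_{\max}$. Responses to further vehicles are discussed in Corollary 2.

The analysis is simplest in the variables

$$
e=h-m,\qquad r=v_1-v_0,\qquad \chi=r-e,\qquad z=\frac{k_{\rm d}-u_0}{\xi},\qquad w=\frac{k_{\rm s}-u_0}{\xi},
$$

with the parameters

$$
\sigma=\frac1\xi-\kappa,\qquad \mu=\kappa-\frac C\xi,\qquad \nu=\frac{\kappa(1-C)-B}{\xi},\qquad \Omega=\frac A\xi-\nu. \tag{4}
$$

Equilibria correspond to $e=r=a_0=0$. From (1) we have

$$
a_1=\dot\chi+\kappa r,\qquad a_0=\kappa r-\dot e, \tag{5}
$$

and $\ddot e=\kappa a_1+\sigma a_0-u_0/\xi$. Substituting (2), (3) and (5) gives

$$
\begin{aligned}
z&=\ddot e+\sigma\dot e+\Omega e-\mu\dot\chi-\nu\chi,\\
w&=\ddot e+b\dot e+c(e+m),\\
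z&\ge0,\qquad w\ge0,\qquad zw=0.
\end{aligned}\tag{6}
$$

Conversely, a solution $(e,\chi)$ of (6) with locally Lipschitz $\dot e$ and $\chi$ yields a motion of the filtered CCC. To see this, set $r=e+\chi$, define $a_1$ and $a_0$ by (5), integrate $a_1$ to get $v_1$, and set $v_0=v_1-r$ and $D_0=D_{\rm st}+(e+v_0)/\kappa$.

Equation (5) also implies

$$
a_1^2-a_0^2=\dot\chi^2-\dot e^2+\frac{\rm d}{{\rm d}t}\big(\kappa r^2\big). \tag{7}
$$

Hence $e$ behaves as an oscillator, and string stability compares its velocity with that of its excitation $\chi$. While the filter is idle ($z=0$), the oscillator is driven by $\chi$ and has damping $\sigma$. While the filter acts ($w=0$), it is detached from $\chi$ and has damping $b$.

## III. Stability Analysis

### A. Nominal CCC

Define

$$
R=s^2+\sigma s+\Omega,\qquad N=\mu s+\nu,\qquad M=(s+\kappa)R+\kappa N.
$$

Without the filter, the link transfer function for both speeds and accelerations is

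$$
T(s)=\frac{Cs^2+Bs+A\kappa}{\xi s^3+s^2+(A+B)s+A\kappa}=\frac{\kappa R+(\kappa-s)N}{M}.
$$

Since $M=\kappa(R+N)+sR$ and $TM=\kappa(R+N)-sN$, at $s={\rm j}\omega$ we have $|M|^2(1-|T|^2)=\omega^2P(\omega)$, where

$$
P(\omega)=|R|^2-|N|^2=\omega^4+(\sigma^2-\mu^2-2\Omega)\omega^2+\Omega^2-\nu^2. \tag{8}
$$

We call the gains *stable* if $M$ is Hurwitz and $P(\omega)>0$ for all $\omega\ge0$. These are the gains in the plant and string stable region of the stability chart, excluding its boundaries.

**Lemma 1.** *The gains are stable if and only if*

$$
\Omega>|\nu|\quad\text{and}\quad \sigma>\sqrt{\mu^2+2\rho_*},\qquad\text{where}\quad \rho_*=\Omega-\sqrt{\Omega^2-\nu^2}. \tag{9}
$$

*For given $C$, stable gains $(A,B)$ exist if and only if $|\mu|<\sigma$, that is, $2\xi\kappa-1<C<1$.*

The last condition is the known headway bound of [15]. Appendix A verifies the lemma in our notation.

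### B. Filtered CCC

**Definition 1.** The filtered CCC is *string stable* if there is a finite function $E_0\ge0$ of the state, vanishing at the equilibria, such that every motion satisfies

$$
\int_0^t a_0^2\le\int_0^t a_1^2+E_0\big(x(0)\big),\qquad\forall t\ge0. \tag{10}
$$

This is $L_2$ string stability in the spirit of [16], with acceleration as the output. Applying (10) over many periods shows that every periodic motion must satisfy $\oint a_0^2\le\oint a_1^2$, where $\oint$ is the integral over one period.

While the filter acts, $e$ is independent of $a_1$. Since $\dot a_0+\kappa a_0=\kappa a_1-\ddot e$, the link transfer function of this mode is $\kappa/(s+\kappa)$. For stable gains, both modes are therefore string stable, and any amplification is caused by switching between them.

For a linear controller, speeds and accelerations have the same $L_2$ gain. For the filtered CCC they differ, and the next result explains our choice of accelerations.

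**Proposition 1.** *Let $C\ne\xi\kappa$. For any gains and any $\gamma,\gamma_{\rm e}>0$, the ratio $\int_0^1(v_0-v^*)^2\big/\int_0^1(v_1-v^*)^2$ is unbounded over motions that start at the equilibrium with speed $v^*$.*

The proof is in Appendix A. Because of the lag, $k_{\rm s}$ contains $a_1$, so the filter can turn a fast speed ripple into sustained braking. For the parameters of [5], a ripple with deceleration above $4\ {\rm m/s^2}$ suffices. Nevertheless, (10) does control speeds under sinusoidal excitation, as Corollary 1 shows.

## IV. String Stability Under the Safety Filter

### A. Preservation of String Stability

For stable gains, define

$$
b_*=\frac12\Big(\sigma-\sqrt{\sigma^2-\mu^2-2\rho_*}\Big). \tag{11}
$$

Lemma 1 gives $0\le b_*<\sigma/2$.

**Theorem 1.** *Under Assumption 1, let the gains be stable and let $\gamma+\gamma_{\rm e}>b_*$. Then the filtered CCC is string stable, and $E_0$ can be taken as a quadratic form in $(e,r,a_0)$. Furthermore, if $v_1$ is constant, the corresponding equilibrium is globally asymptotically stable.*

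Appendix B gives the proof. The theorem places no restriction on the size, number or duration of the interventions.

**Corollary 1.** *Consider CAVs $0,\dots,n$ behind a head vehicle $n+1$. Let each CAV satisfy the hypotheses of Theorem 1, possibly with different parameters.*

*(i) If the chain starts at equilibrium, then $\int_0^ta_i^2\le\int_0^ta_{n+1}^2$ for all $i$ and $t$.*

*(ii) If $v_{n+1}=v^*+\hat v\sin\omega t$, with any amplitude $\hat v$, then every $2\pi/\omega$-periodic motion of the chain satisfies $\oint(v_i-v^*)^2\le\oint(v_{n+1}-v^*)^2$.*

*Proof.* Part (i) follows by applying (10) to each link. In (ii), the distances are periodic, so all speeds have mean $v^*$. Wirtinger's inequality and (10) then give

$$
\omega^2\oint(v_i-v^*)^2\le\oint a_i^2\le\oint a_{n+1}^2=\omega^2\oint(v_{n+1}-v^*)^2.\qquad\square
$$

Part of Theorem 1 extends to a CAV that also receives the speeds of a set $\Phi$ of vehicles farther ahead.

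**Corollary 2.** *Replace $B(v_1-v_0)$ in (2) by $B_1(v_1-v_0)+\sum_{k\in\Phi}B_k(v_k-v_0)$, and keep the rest of Assumption 1. Let the gains $(A,B,C)$ with $B=B_1+\sum_{k\in\Phi}B_k$ be stable, and let $\gamma+\gamma_{\rm e}>b_*$. Then there is a constant $K$ such that motions starting at equilibrium satisfy*

$$
\int_0^ta_0^2\le\int_0^ta_1^2+K\int_0^t\Big(\sum_{k\in\Phi}B_k(a_k-a_1)\Big)^2 .
$$

*If the vehicles ahead share a constant speed, the equilibrium is globally asymptotically stable.*

This finite-gain estimate is proved at the end of Appendix B. It does not assert head-to-tail string stability.

### B. The Sharp Threshold

The appeal of a safety filter is that the nominal controller can be tuned separately. Our main result determines exactly when this separation is valid for string stability.

**Theorem 2.** *Under Assumption 1, fix $\xi$, $\kappa$ and $C$ with $2\xi\kappa-1<C<1$. The filtered CCC is string stable for all stable gains $(A,B)$ if and only if*

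$$
\gamma+\gamma_{\rm e}\ge\frac{1-\xi\kappa}{2\xi},\qquad\text{or equivalently}\qquad \xi\ge\xi_{\rm ss}:=\frac{1}{\kappa+2(\gamma+\gamma_{\rm e})}. \tag{12}
$$

*If (12) fails, then for every positive $\Gamma$ smaller than*

$$
\Gamma_*=\frac{\sigma}{2\sqrt{b(\sigma-b)}}>1 \tag{13}
$$

*there are stable gains $A,B>0$ and a periodic motion in the safe set with $\oint a_0^2>\Gamma^2\oint a_1^2$. The gains and the motion can be chosen so that $a_1$ is arbitrarily small and the state stays arbitrarily close to any given equilibrium.*

Condition (12) says that $b\ge\sigma/2$, so sufficiency follows from Theorem 1. The periodic motions are constructed in Appendix C, using large gains.

**Remark 1.** In terms of (6), the oscillator must keep at least half of its damping during interventions. The threshold does not depend on $C$, on the margin $D_{\rm st}-D_{\rm sf}$, or on how $b$ is split between $\gamma$ and $\gamma_{\rm e}$. The amplification $\Gamma_*$ grows without bound as $b\to0$.

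**Remark 2.** In [5, Remark 2], the value $\gamma=(1-\xi\kappa)/(2\xi)$ is selected for a different purpose, namely to maximize the region of gains that are certified safe without a filter. By Theorem 2, it is also the smallest $\gamma$ that preserves string stability for all stable gains and all $\gamma_{\rm e}>0$.

A slow filter can destroy string stability at moderate gains too, and it can do so in terms of speed amplitudes.

**Theorem 3.** *Under Assumption 1, consider gains on the string stability boundary given by $\Omega>|\nu|$ and $\sigma=\sqrt{\mu^2+2\rho_*}>0$. Let $\omega=\sqrt{\Omega-\rho_*}$, and suppose that*

$$
b\sigma\omega^2<\rho_*(\omega^2-c). \tag{14}
$$

*Then there is a sinusoidal speed profile $v_1$ of frequency $\omega$ with the following property. For all sufficiently close gains, the filtered CCC has a $2\pi/\omega$-periodic motion in the safe set in which the first harmonic of $v_0$ has a larger amplitude than that of $v_1$.*

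Appendix D gives the proof.

### C. Numerical Examples

Table I evaluates the formulas for $\kappa=0.6\ {\rm s^{-1}}$, $C=0$ and $\gamma=\gamma_{\rm e}=1\ {\rm s^{-1}}$, taken from the parameter table of [5]. In this case $\xi_{\rm ss}\approx0.217$ s, and stable gains exist for $\xi<5/6$ s.

**Table I.** Thresholds on $\gamma+\gamma_{\rm e}$, and the amplification bound for $\gamma+\gamma_{\rm e}=2\ {\rm s^{-1}}$.

| Lag $\xi$ [s] | $b_*$ for $(A,B)=(0.6,0.53)$ [1/s] | Threshold (12) [1/s] | $\Gamma_*$ |
|---|---|---|---|
| 0.10 | 0.012 | 4.70 | 1.222 |
| 0.15 | 0.017 | 3.03 | 1.064 |
| 0.20 | 0.023 | 2.20 | 1.004 |
| 0.60 | 0.097 | 0.53 | no amplification |

The gains $(A,B)=(0.6,0.53)\ {\rm s^{-1}}$ of [5], used for predecessor following, satisfy Theorem 1 by a wide margin at all four lags. At the first three lags, the same filter destroys the string stability of some other stable gains. Corollary 2 covers the connected design $(A,B_1,B_{n+1})=(0.6,0.53,0.5)\ {\rm s^{-1}}$ of [5], for which $b_*\approx0.075\ {\rm s^{-1}}$ at $\xi=0.2$ s and $b_*\approx0.19\ {\rm s^{-1}}$ at $\xi=0.6$ s.

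To illustrate Theorem 3, take $\kappa=0.6$, $\xi=0.5$, $(A,B,C)=(0.8,1.8,0)$ and $\gamma=\gamma_{\rm e}=0.25$, in SI units. Then

$$
\sigma=1.4,\quad \mu=0.6,\quad \nu=-2.4,\quad \Omega=4,\quad \rho_*=0.8,\quad \omega^2=3.2,
$$

and (14) reads $2.24<2.51$. Increasing $A$ decreases $\rho_*$. Hence gains with $A$ slightly above $0.8$ are stable, yet the filter makes the CAV amplify a sinusoidal speed fluctuation.

## V. Conclusions

We determined when the safety filter of [5] preserves the $L_2$ string stability of accelerations, for predecessor following with matching time headways and inactive limits. It does so for all stable gains exactly when $\gamma+\gamma_{\rm e}\ge(1-\xi\kappa)/(2\xi)$. Under this condition, the interior of the linear stability chart remains valid for the nonlinear closed loop at all amplitudes, and the equilibrium is globally stable.

For fixed gains, we proved only that $\gamma+\gamma_{\rm e}>b_*$ is sufficient. The exact condition for fixed gains remains open, as do the cases of unequal headways, active limits, and head-to-tail string stability across human-driven vehicles.

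## Appendix

### A. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Suppose $P>0$ on $[0,\infty)$. Then $|(s+\kappa)R|>\kappa|N|$ on the imaginary axis, so the monic cubics $(s+\kappa)R+t\kappa N$, $t\in[0,1]$, have no roots there. Thus $M$ is Hurwitz if and only if $R$ is, that is, if and only if $\sigma,\Omega>0$.

For $\Omega>0$, the condition $P(0)>0$ means $\Omega>|\nu|$. In that case

$$
P(\omega)=\big(\omega^2-(\Omega-\rho_*)\big)^2+(\sigma^2-\mu^2-2\rho_*)\omega^2, \tag{15}
$$

with $\Omega-\rho_*>0$, which proves (9). Since $\rho_*\ge0$, (9) implies $|\mu|<\sigma$. Conversely, if $|\mu|<\sigma$, then any gains with $\nu=0$ and $A>0$ satisfy (9). $\square$

*Proof of Proposition 1.* Since $\mu\ne0$, there is a bounded periodic function $f$ with zero mean such that $\mu f+cm<0$ on a set of positive measure. Let $a_1(t)=f(t/\varepsilon)$, so that $v_1-v^*=O(\varepsilon)$. On $[0,1]$ the states are bounded and Lipschitz, uniformly in $\varepsilon$.

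If the ratio were bounded, then $v_0\to v^*$ in $L_2(0,1)$ as $\varepsilon\to0$. By the Arzelà–Ascoli theorem and (1), the whole state would converge uniformly to the equilibrium. This would give $\int_0^1u_0=[v_0+\xi a_0]_0^1\to0$. However, (2) and (3) would also give

$$
u_0=Ca_1+\xi\min\{0,\mu a_1+cm\}+o(1),
$$

whose integral has a negative limit. This is a contradiction. $\square$

### B. Proofs of Theorem 1 and Corollary 2

**Step 1: Constants.** Choose $\rho\in(\rho_*,\Omega)$ so close to $\rho_*$ that

$$
g=\tfrac12\big(\sigma-\sqrt{\sigma^2-\mu^2-2\rho}\big)
$$

is real and smaller than $b$. This is possible by (9) and $b>b_*$. Then $\rho>0$ and

$$
0<g<b,\qquad 4g(\sigma-g)=\mu^2+2\rho,\qquad \delta:=\rho(2\Omega-\rho)-\nu^2>0. \tag{16}
$$

Set

$$
q_1=b\rho+2g(\Omega-\rho),\qquad q_2=2g(b-g)+\mu^2/2>0.
$$

The polynomial $q_2s^2-(q_1-2gc)s-\rho c$ has a positive root $\beta$ and a negative root $-\alpha$. The product and the sum of these roots give

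$$
q_2\alpha\beta=\rho c,\qquad q_0:=2gc-q_2\alpha=q_1-q_2\beta. \tag{17}
$$

**Step 2: Auxiliary states.** For the analysis only, define

$$
\dot{\bar z}=\beta(z-\bar z),\quad \bar z(0)=0,\qquad \dot{\bar w}=\alpha(w-\bar w),\quad \bar w(0)=cm,
$$

and let $\tilde z=z-\bar z$ and $\tilde w=w-\bar w$. Since $z,w\ge0$, we have $\bar z,\bar w\ge0$. Using $zw=0$,

$$
\frac{\rm d}{{\rm d}t}(\bar z\bar w)+(\alpha+\beta)\tilde z\tilde w=-\alpha z\bar w-\beta\bar zw\le0. \tag{18}
$$

Let $d=\dot\chi$ and

$$
y_1=\dot e,\qquad y_2=\nu\chi-\Omega e+\bar z,\qquad y_3=c(e+m)-\bar w.
$$

By (6), the vector $y$ obeys a linear system with inputs $(d,\tilde z)$ and output $\tilde w$:

$$
\begin{aligned}
\dot y_1&=-\sigma y_1+y_2+\mu d+\tilde z,\\
\dot y_2&=-\Omega y_1+\nu d+\beta\tilde z,\\
\dot y_3&=cy_1-\alpha\tilde w,\\
\tilde w&=(b-\sigma)y_1+y_2+y_3+\mu d+\tilde z.
\end{aligned}\tag{19}
$$

After $\tilde w$ is eliminated, its state matrix $L$ has characteristic polynomial $R(s)(s+\alpha)$. Hence $L$ is Hurwitz.

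**Step 3: An algebraic identity.** Define

$$
\Sigma=\begin{bmatrix}2g&\rho&0\\ \rho&\sigma\rho+2g(\Omega-\rho)-\mu\nu&-q_0\\ 0&-q_0&2gc\end{bmatrix}.
$$

Take arbitrary $p\in\mathbb R^3$ and $d,\tilde z\in\mathbb R$. Put $y=\Sigma p$, and let $\dot y$ and $\tilde w$ stand for the right-hand sides of (19). Write

$$
\ell=\mu p_1+\nu p_2,\qquad \hat d=d-\ell,\qquad \hat z=\tilde z+q_2\alpha p_3.
$$

We claim that

$$
2p_1(y_2-\sigma y_1)-2\Omega p_2y_1+y_1^2+\ell^2=-\delta p_2^2-2q_0p_1p_3, \tag{20}
$$

$$
\tilde w=\mu\hat d+\hat z+q_2(p_1+\beta p_2), \tag{21}
$$

$$
\dot y_3=q_0p_1-\alpha(\mu\hat d+\hat z). \tag{22}
$$

On the left of (20), the coefficient of $p_1^2$ is $2\rho-4g\sigma+4g^2+\mu^2$, which vanishes by (16). The coefficient of $p_1p_2$ is $2(\Sigma_{22}-\sigma\rho-2g\Omega+2g\rho+\mu\nu)=0$. Those of $p_2^2$ and $p_1p_3$ are $-\delta$ and $-2q_0$.

For (21), the coefficients of $p_1$, $p_2$ and $p_3$ in $(b-\sigma)y_1+y_2+y_3+\mu\ell$ are, by (16) and (17),

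$$
2g(b-\sigma)+\rho+\mu^2=q_2,\qquad q_1-q_0=q_2\beta,\qquad 2gc-q_0=q_2\alpha .
$$

Equation (22) follows by inserting (21) into $cy_1-\alpha\tilde w$ and using (17).

Now (19), (20) and (22) give

$$
2p^\top\dot y=2\ell d-\ell^2-y_1^2-\delta p_2^2+2(p_1+\beta p_2)\tilde z-2\alpha p_3(\mu\hat d+\hat z).
$$

We use $2\ell d-\ell^2=d^2-\hat d^2$ and eliminate $p_1+\beta p_2$ by (21). This yields

$$
2p^\top\dot y=d^2-y_1^2+\frac{2}{q_2}\tilde z\tilde w-\delta p_2^2-J(\hat d,\hat z), \tag{23}
$$

where

$$
J(\hat d,\hat z)=\hat d^2+\frac2{q_2}\hat z(\mu\hat d+\hat z)=\Big(\hat d+\frac{\mu\hat z}{q_2}\Big)^2+\frac{4g(b-g)}{q_2^2}\hat z^2 .
$$

The form $J$ is positive definite because $0<g<b$.

**Step 4: Positivity of $\Sigma$.** Setting $d=\tilde z=0$ in (23) gives

$$
p^\top(L\Sigma+\Sigma L^\top)p=-(2gp_1+\rho p_2)^2-\delta p_2^2-J(-\ell,q_2\alpha p_3).
$$

The right-hand side is negative for $p\ne0$. Since $L$ is Hurwitz, Lyapunov's theorem shows that $\Sigma$ is positive definite.

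**Step 5: String stability.** Along a motion, let $p=\Sigma^{-1}y$ and

$$
E=\kappa r^2+y^\top\Sigma^{-1}y+\frac{2\bar z\bar w}{q_2(\alpha+\beta)}\ge0 .
$$

Combining (7), (18) and (23), we obtain

$$
\dot E\le a_1^2-a_0^2-\delta p_2^2. \tag{24}
$$

Integration gives (10) with $E_0=E(0)$. At $t=0$ we have $\bar z=0$ and $y=(\kappa r-a_0,\ \nu r-Ae/\xi,\ ce)$, so $E_0$ is a quadratic form in $(e,r,a_0)$.

**Step 6: Global plant stability.** Let $a_1\equiv0$. Near the equilibrium, $k_{\rm s}-k_{\rm d}$ is close to $\xi cm>0$. The filter is idle there, so the equilibrium is locally exponentially stable.

The variables $(e,\dot e,r,\bar z,\bar w)$ obey an autonomous Lipschitz system, and (24) bounds $r$, $y$ and $\bar z\bar w$. Therefore $\bar z=Ae/\xi+O(1)$ and $\bar w=ce+O(1)$, where $A=\xi(\Omega+\nu)>0$. Since their product is bounded, $e$ is bounded, and so is the whole trajectory.

By LaSalle's principle, $a_0\equiv0$ along motions in the limit set. On such a motion $r$ is constant and $\dot e=\kappa r$, so boundedness forces $r=\dot e=0$. Finally, $0=u_0=\min\{Ae,\xi c(e+m)\}$ forces $e=0$, because $m>0$. $\square$

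*Proof of Corollary 2.* The nominal command equals (2) plus $\Delta=\sum_{k\in\Phi}B_k(v_k-v_1)$. Subtract $\Delta/\xi$ from the definition of $y_2$. Then (19) is unchanged, except that $\dot y_2$ gains the term $-\dot\Delta/\xi$. The right-hand side of (24) gains

$$
-2p_2\dot\Delta/\xi\le\delta p_2^2+\dot\Delta^2/(\xi^2\delta).
$$

This proves the estimate with $K=1/(\xi^2\delta)$. At a common constant speed $\Delta\equiv0$, and Theorem 1 applies. $\square$

### C. Proof of Theorem 2

Only the case $b<\sigma/2$ remains. We construct an exact periodic solution of (6) by perturbing a conservative oscillator.

**Step 1: Gains and scaling.** Fix $\lambda<0$ with $\eta^2:=\mu^2+\lambda^2<\sigma^2$. For small $\varepsilon>0$, take

$$
A=\xi(\varepsilon^{-2}+\lambda/\varepsilon)>0,\qquad B=\kappa(1-C)-\xi\lambda/\varepsilon>0 .
$$

Then $\Omega=\varepsilon^{-2}$, $\nu=\lambda/\varepsilon$, and $\rho_*\to\lambda^2/2$ as $\varepsilon\to0$. By Lemma 1, these gains are stable for small $\varepsilon$.

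Put $t=\varepsilon\tau$, $e=cm\varepsilon^2X$ and $\chi=cm\varepsilon^2Y$, and let primes denote derivatives in $\tau$. System (6) becomes

$$
X''=\max\big\{-X+\varepsilon(\mu Y'+\lambda Y-\sigma X'),\ -1-\varepsilon bX'-\varepsilon^2cX\big\}. \tag{25}
$$

**Step 2: The unperturbed orbit.** At $\varepsilon=0$, (25) reads $X''=-\psi(X)$ with $\psi(X)=\min\{X,1\}$. It conserves

$$
H=\tfrac12X'^2+\int_0^X\psi .
$$

An energy of this kind is also used for unforced planar filters in [10].

For $\theta>0$, let $X_0$ be the solution with $X_0(0)=1+\theta^2/2$ and $X_0'(0)=0$, and let $\Theta$ be its period. It is a parabola above the level $1$, crosses this level with speed $\theta$, and is a sinusoid of amplitude $\sqrt{1+\theta^2}$ below it. Over one period,

$$
I_{\rm s}:=\int_{X_0>1}X_0'^2=\frac{2\theta^3}{3},\qquad I_{\rm d}:=\int_{X_0<1}X_0'^2=(1+\theta^2)(\pi-\arctan\theta)+\theta .
$$

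The ratio $I_{\rm s}/I_{\rm d}$ is continuous, tends to $0$ as $\theta\to0$, and tends to $\infty$ as $\theta\to\infty$. Since $b<\sigma/2$, we can fix $\theta$ so that

$$
bI_{\rm s}=(\sigma-2b)I_{\rm d}. \tag{26}
$$

Define the Lipschitz periodic function $Y_0=\mu\psi(X_0)+\lambda X_0'$. It satisfies

$$
\oint Y_0=0,\qquad \mu Y_0'+\lambda Y_0=\eta^2X_0'\ \text{ where }X_0<1,\qquad \oint Y_0'^2=\eta^2I_{\rm d}. \tag{27}
$$

The first two statements follow from $X_0''=-\psi(X_0)$. For the third, write $Y_0'=\mu X_0'\mathbf 1_{\{X_0<1\}}+\lambda X_0''$. Integration by parts gives $\oint X_0''^2=\oint X_0'\,(\psi(X_0))'=I_{\rm d}$. The cross term vanishes because $\int_{X_0<1}X_0'X_0=0$.

**Step 3: One perturbed cycle.** Let $Y=kY_0+\bar Y$, where the constants $(k,\bar Y)$ range over a fixed closed disk centered at

$$
k_*=\frac{2(\sigma-b)}{\eta^2},\qquad \bar Y_*=-\frac1\Theta\oint X_0 .
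$$

All estimates below are uniform on this disk. Solve (25) from the initial state of $X_0$. Its right-hand side is Lipschitz in $(X,X')$ and differs from $-\psi(X)$ by $O(\varepsilon)$ on bounded sets. Gronwall's inequality gives $(X,X')=(X_0,X_0')+O(\varepsilon)$ on $[0,\Theta+\theta]$.

For $|\tau-\Theta|\le\theta/2$ we have $X_0\ge1+3\theta^2/8$. For small $\varepsilon$, the second entry in (25) therefore exceeds the first by a fixed margin there, and $X''=-1+O(\varepsilon)$. Hence $X'$ has a unique zero $\Theta_\varepsilon=\Theta+O(\varepsilon)$ in this interval, which depends continuously on $(k,\bar Y)$.

On $[\Theta-\theta/2,\Theta_\varepsilon]$ the function $Y$ is affine. Change its slope there by $O(\varepsilon)$ so that $Y(\Theta_\varepsilon)=Y(0)$. This leaves $X$ unchanged, because the active entry of (25) does not contain $Y$.

**Step 4: Closing the cycle.** We have $H'=X'(X''+\psi(X))$, and $(X''+\psi(X))/\varepsilon$ is uniformly bounded. The orbit $X_0$ crosses the level $1$ transversally. Thus, outside a set of times of measure $O(\varepsilon)$, this quotient equals $\mu Y'+\lambda Y-\sigma X'$ where $X_0<1$, and $-bX'-\varepsilon cX$ where $X_0>1$. Using (26), (27) and $\int_{X_0<1}X_0'=0$, we obtain

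$$
\begin{aligned}
\frac{H(\Theta_\varepsilon)-H(0)}{\varepsilon}&=(k\eta^2-\sigma)I_{\rm d}-bI_{\rm s}+O(\varepsilon)=\eta^2I_{\rm d}(k-k_*)+O(\varepsilon),\\
\int_0^{\Theta_\varepsilon}(X+Y)&=\Theta(\bar Y-\bar Y_*)+O(\varepsilon).
\end{aligned}
$$

The left-hand sides are continuous in $(k,\bar Y)$. For small $\varepsilon$, Brouwer's fixed point theorem gives a point $(k_*,\bar Y_*)+O(\varepsilon)$ at which both vanish.

At both ends of this cycle $X'=0$ and $X>1$, so equal energies imply $X(\Theta_\varepsilon)=X(0)$. The periodic extension of $(X,Y)$ is therefore an exact solution of (25).

**Step 5: The vehicle motion.** By (5),

$$
a_1=cm\varepsilon\big(Y'+\varepsilon\kappa(X+Y)\big),\qquad a_0=cm\varepsilon\big(-X'+\varepsilon\kappa(X+Y)\big).
$$

Since $\oint(X+Y)=0$, the input $a_1$ has zero mean. The motion recovered as in Section II, with any $v_1(0)=v^*$, is thus periodic. It stays within $O(\varepsilon)$ of the equilibrium, and $a_1=O(\varepsilon)$. It lies in the safe set for small $\varepsilon$, because $h\to m$ and $h_{\rm e}\to\gamma m$ uniformly. By (26) and (27),

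$$
\lim_{\varepsilon\to0}\frac{\oint a_0^2}{\oint a_1^2}=\frac{I_{\rm d}+I_{\rm s}}{k_*^2\eta^2I_{\rm d}}=\frac{\eta^2}{4b(\sigma-b)} .
$$

Given $\Gamma<\Gamma_*$, we first choose $\eta^2$ close enough to $\sigma^2$, and then $\varepsilon$ small enough, so that the ratio exceeds $\Gamma^2$. Taking $\Gamma>1$ rules out (10). $\square$

### D. Proof of Theorem 3

By (15), $P\ge0$, $P(0)>0$ and $P(\omega)=0$. The polynomial $R$ is Hurwitz, and $|(s+\kappa)R|>\kappa|N|$ still holds on the imaginary axis, so $M$ is Hurwitz as in Appendix A. At $s={\rm j}\omega$ we have $|T|=1$ and $|N|=|R|>0$.

Let $Q=s^2+bs+c$, and let transfer functions act on $2\pi/\omega$-periodic signals. For sinusoidal $a_1$ and periodic $z$, the periodic solution of (5) and the first two equations of (6) satisfies

$$
e=\frac{Na_1+(s+\kappa)z}{M},\qquad a_0=Ta_1-\frac{s^2}{M}z,\qquad w=w_0+z+Gz,
$$

where $w_0=cm+(QN/M)a_1$ and $G=Q(s+\kappa)/M-1$. Since $G$ is stable and strictly proper, there is $K>0$ with $\|Gz\|_\infty\le K\|z\|_1$, where the norms are taken over one period. The last line of (6) is equivalent to

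$$
z=\max\{0,-w_0-Gz\}. \tag{28}
$$

For small $\epsilon>0$, choose $a_1$ with complex amplitude $-(cm+\epsilon)M/(QN)$, evaluated at ${\rm j}\omega$. Then $w_0=cm-(cm+\epsilon)\cos\omega t$.

On the ball $\|z\|_1\le\epsilon/(4K)$, the right-hand side of (28) is at most $2\epsilon$ and vanishes outside a common interval of length $O(\sqrt\epsilon)$ around $t=0$. It therefore has norm $O(\epsilon^{3/2})$ and Lipschitz constant $O(\sqrt\epsilon)$ in $L_1$. For small $\epsilon$, (28) has a unique solution in the ball. This solution is nonnegative, and it is nonzero because $w_0(0)<0$.

Moving $-s^2/M$ onto the other factor gives

$$
\oint a_0\,(Ta_1)=\oint(Ta_1)^2+\omega^2\oint z\phi,
$$

where $\phi$ is the sinusoid whose complex amplitude is $T/\overline M$ times that of $a_1$. Since $|R|=|N|$,

$$
TM\overline R=\kappa|R|^2+(\kappa-{\rm j}\omega)N\overline R=N\overline M .
$$

Hence the complex amplitude of $\phi$ is $-(cm+\epsilon)/(Q\overline R)$. By (14),

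$$
{\rm Re}(Q\overline R)=(c-\omega^2)\rho_*+b\sigma\omega^2<0,
$$

so $\phi>0$ on a neighborhood of $t=0$ that does not depend on $\epsilon$.

For small $\epsilon$ this neighborhood contains the support of $z$, and thus $\oint z\phi>0$. By the Cauchy–Schwarz inequality and $|T|=1$, the first harmonic of $a_0$ has a larger amplitude than $a_1$. Dividing both amplitudes by $\omega$ gives the same conclusion for the speeds.

Now fix $\epsilon$ and $a_1$. Both $w_0$ and the operator $G:L_1\to L_\infty$ depend continuously on the gains. The contraction, its fixed point and the strict inequality therefore persist for all sufficiently close gains. Finally, each of these motions is safe, since the periodic solutions of $\dot h_{\rm e}+\gamma_{\rm e}h_{\rm e}=w\ge0$ and $\dot h+\gamma h=h_{\rm e}$ are nonnegative. $\square$
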